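# On directional generalized Jacobians and the superlinear convergence of Newton's method for nonsmooth equations

Claude

*Autonomous unpublished manuscript*

We study Newton-type iterations for Lipschitz continuous equations without assuming semismoothness. First, under a regularity condition on the limiting directions of a convergent sequence, we give a necessary and sufficient condition for its $q$-superlinear convergence. For sequences converging in one direction, this regularity condition is optimal and the result contains a theorem of Jokka. Second, we determine exactly which nonsingular directional generalized Jacobians force the Newton step to be superlinear on a set of density one at the zero. For these, a randomly perturbed Newton method converges locally $r$-superlinearly with probability one. If the Clarke Jacobian at the zero is nonsingular and no two of its elements differ by a matrix of rank one, a finite-difference method converges locally $q$-superlinearly.

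**Keywords:** Newton's method, $q$-superlinear convergence, nonsmooth equations, directional generalized Jacobian, compensated compactness.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$. Newton-type methods for the equation

$$F(x)=0 \tag{1}$$

have the form

$$x_{k+1}=x_k-V_k^{-1}F(x_k), \tag{2}$$

with nonsingular matrices $V_k$. Put $s_k=x_{k+1}-x_k$. Suppose that $F$ is smooth, $x_k\to x^*$, and the Jacobian $JF(x^*)$ is nonsingular. Dennis and Moré (1974) proved that $x^*$ is a zero and the convergence is $q$-superlinear exactly when $(V_k-JF(x^*))s_k=o(\|s_k\|)$.

For Lipschitz continuous $F$, Kummer (1988) and Qi and Sun (1993) used matrices $V_k$ from the generalized Jacobian $\partial F(x_k)$. Nonsmooth versions of the Dennis–Moré theorem were obtained by Ip and Kyparisis (1992), Pang and Qi (1993), Qi (1997), Dontchev (2012), and Cibulka, Dontchev and Geoffroy (2015). Potra, Qi and Sun (1998) treated secant methods, and Gfrerer and Outrata (2021) extended semismoothness to inclusions. To our knowledge, whenever these results compare $V_k$ with a derivative of $F$, they rely on differentiability at $x^*$ or on an estimate of semismoothness type. Such an estimate is necessary if the Newton step is to be superlinear at *every* point near $x^*$; see Klatte and Kummer (2002).

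Jokka (Theorem 3.1) used the directional generalized Jacobian $\partial_uF(x^*)$ instead. He assumed that $x_k\to x^*$ in a direction $u$, that all elements of $\partial_uF(x^*)$ are nonsingular, and that

$$\sup_{V\in\partial_uF(x^*)}\frac{\|(V_k-V)s_k\|}{\|s_k\|}\to0 . \tag{3}$$

He concluded that $F(x^*)=0$ and that the convergence is $q$-superlinear. As we shall see, these hypotheses force $\partial_uF(x^*)u$ to be a single vector, which is semismoothness in the direction $u$.

Our aim is to find out how much of this is needed. We obtain two answers.

The first concerns a given convergent sequence (Theorem 3.1). The supremum in (3) can be replaced by a minimum, and the condition then becomes necessary as well as sufficient. Directional convergence and nonsingularity are replaced by a regularity condition on pairs of limiting directions. For a single direction, this condition says that the affine hull of $\partial_uF(x^*)u$ misses the origin, and it is optimal.

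The second answer assumes nothing about a sequence (Theorem 4.1). We characterize the nonsingular families $\{\partial_uF(x^*)\}$ which guarantee a superlinear Newton step on a set of density one at $x^*$. Semismoothness requires $Vu=Wu$ for all $V,W\in\partial_uF(x^*)$. For directionally differentiable $F$, it suffices here to require this for almost all $u$, and only when $V-W$ has rank one. A second explicit criterion needs no directional derivatives. These criteria yield local convergence theorems for functions on which the method of Qi and Sun cycles arbitrarily close to the zero.

The rank-one tools are classical in compensated compactness and the calculus of variations (Tartar, 1979; Müller, 1999). We know of no earlier use of them in the convergence theory of Newton's method.

Section 2 collects the background. Sections 3 and 4 contain the two characterizations. Section 5 gives the explicit criteria, the convergence theorems and an example.

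## 2. Theoretical background

We translate $x^*$ to $0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and the Frobenius norm of matrices. We write $S$ for the unit sphere, $B(p,r)$ for an open ball, $B_r=B(0,r)$, and $|E|$ for Lebesgue outer measure. Throughout, $F$ is Lipschitz continuous near $0$, and $\ell$ bounds $\|JF\|$ there.

A sequence converges to $0$ *$q$-superlinearly* if $\|x_{k+1}\|=o(\|x_k\|)$, and *$r$-superlinearly* if $\|x_k\|^{1/k}\to0$.

**DEFINITION 2.1** *Clarke (1983), Chaney (1982), Jokka.* The set $\partial F(x)$ is the convex hull of all limits of $JF(z_j)$, where $z_j\to x$ and $F$ is differentiable at $z_j$. Nonzero points $z_j$ converge to $0$ *in the direction* $u\in S$ if $z_j\to0$ and $z_j/\|z_j\|\to u$. The set $\partial_uF(0)\subset\partial F(0)$ is the convex hull of all limits of matrices $U_j\in\partial F(z_j)$ along such sequences.

For every such sequence, boundedness gives

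$$\operatorname{dist}(U_j,\partial_uF(0))\to0 . \tag{4}$$

**DEFINITION 2.2.** A *field* $\mathcal A$ assigns to each $u\in S$ a nonempty convex set $\mathcal A(u)\subset\mathbf R^{n\times n}$, in such a way that the graph of $\mathcal A$ is compact. For $x\ne0$ we put $\mathcal A(x)=\mathcal A(x/\|x\|)$.

A diagonal argument and Carathéodory's theorem show that $u\mapsto\partial_uF(0)$ is a field.

**THEOREM 2.1** *Warga (1981), Fabian, Preiss (1987).* The set $\partial F(x)$ does not change if the points $z_j$ defining it are required to avoid a given null set.

**THEOREM 2.2** *Tartar (1979).* Let $h_j:B_1\to\mathbf R^n$ be uniformly Lipschitz and tend to $0$ uniformly. Let $Q$ be a quadratic form on $\mathbf R^{n\times n}$ that is nonnegative on matrices of rank one. If $Q(Jh_j)$ converges weakly in $L^2(B_1)$, then its limit is nonnegative almost everywhere.

**LEMMA 2.1.** If $z_j\to0$ in the direction $u$, then $F(z_j)-F(0)=W_jz_j+o(\|z_j\|)$ for some $W_j\in\partial_uF(0)$.

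**Proof.** Clarke's mean value theorem gives $F(z_j)-F(z_j/j)=(1-1/j)U_jz_j$ with $U_j\in\operatorname{co}\partial F([z_j/j,z_j])$. All points of this segment have the direction of $z_j$. By (4) and convexity, $\operatorname{dist}(U_j,\partial_uF(0))\to0$. Finally, $\|F(z_j/j)-F(0)\|\le\ell\|z_j\|/j$. ■

The next two lemmas are standard.

**LEMMA 2.2.** Let vector-valued maps $f_j$ converge weakly to $f$ in $L^2(B_R)$. If the sets $K(x)$ are closed and convex and $\operatorname{dist}(f_j(x),K(x))\to0$ almost everywhere, then $f(x)\in K(x)$ almost everywhere.

**Proof.** By Mazur's lemma, suitable convex combinations of the tails of $\{f_j\}$ converge to $f$ almost everywhere. The distance to $K(x)$ is a continuous convex function. ■

**LEMMA 2.3.** Let the subspace $L\subset\mathbf R^{n\times n}$ contain no matrix of rank one. If $h:\mathbf R^n\to\mathbf R^n$ is Lipschitz and $Jh\in L$ almost everywhere, then $h$ is affine.

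**Proof.** Let $P$ be the orthogonal projection onto $L^\perp$, and put $T(\xi)b=P(b\xi^T)$. The Fourier transform of the tempered distribution $h$ satisfies $T(\xi)\hat h=0$. For $\xi\neq0$, the real linear map $T(\xi)$ is injective and has a left inverse depending smoothly on $\xi$. Hence $\hat h$ is supported at $0$, and $h$ is a polynomial. Being Lipschitz, it is affine. ■

## 3. The $q$-superlinear convergence of a given sequence

In this section $\{x_k\}$ is generated by (2), $x_k\to0$, and $x_k\neq0$ for all $k$. Then $s_k\ne0$, since otherwise the sequence would be eventually constant. Put $u_k=x_k/\|x_k\|$.

**DEFINITION 3.1.** A pair $(u,v)\in S\times S$ is *regular* if $Vv\neq\lambda(V-W)u$ for all $V,W\in\partial_uF(0)$ and all $\lambda\ge0$.

If $F$ is semismooth at $0$ and all elements of $\partial F(0)$ are nonsingular, then every pair is regular.

**PROPOSITION 3.1.** The pair $(u,u)$ is regular if and only if $0\notin\operatorname{aff}(\partial_uF(0)u)$.

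**Proof.** Put $K=\partial_uF(0)$. The equality $Vu=\lambda(V-W)u$ means $(1-\lambda)Vu+\lambda Wu=0$, and so it implies $0\in\operatorname{aff}(Ku)$.

Conversely, suppose that $Au=0$ for some $A\in\operatorname{aff}K$. Take $V$ in the relative interior of $K$. For small $\rho>0$,

$$W=(1-\rho)V+\rho A\in K,\qquad Wu=(1-\rho)Vu. \tag{5}$$

Thus $Vu=\rho^{-1}(V-W)u$. ■

We can now state the first main result.

**THEOREM 3.1.** Suppose that every cluster point of $\{(u_k,u_{k+1})\}$ is regular. Then the following are equivalent.

(a) $F(0)=0$ and $\{x_k\}$ converges $q$-superlinearly.

(b) Along every subsequence on which $u_k$ converges, say to $u$,

$$\min_{V\in\partial_uF(0)}\frac{\|(V_k-V)s_k\|}{\|s_k\|}\to0 . \tag{6}$$

The implication (a)⇒(b) needs no regularity. Condition (b) always holds if $V_k\in\partial F(x_k)$.

**Proof.** The last assertion follows from (4).

Assume (a), and let $u_k\to u$ along a subsequence. Since $s_k=-x_k+o(\|x_k\|)$, Lemma 2.1 gives

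$$V_ks_k=-F(x_k)=-W_kx_k+o(\|x_k\|)=W_ks_k+o(\|s_k\|)$$

with $W_k\in\partial_uF(0)$. This is (6).

Assume (b). Along any subsequence with $u_k\to u$, there are $A_k\in\partial_uF(0)$ such that

$$F(x_k)=-V_ks_k=-A_ks_k+o(\|s_k\|).$$

Hence $F(0)=0$. If the convergence is not $q$-superlinear, then $\lambda_k=\|x_k\|/\|x_{k+1}\|$ is bounded along a subsequence. Refine it so that $\lambda_k\to\lambda$ and $(u_k,u_{k+1})\to(u,v)$. Refine it again so that $A_k\to V$ and the matrices $W_k$ of Lemma 2.1 tend to $W$. Along this subsequence $\|x_k\|+\|s_k\|=O(\|x_{k+1}\|)$, and therefore

$$W_kx_k+A_k(x_{k+1}-x_k)=o(\|x_{k+1}\|).$$

Dividing by $\|x_{k+1}\|$, we obtain $Vv=\lambda(V-W)u$ in the limit. This contradicts regularity. ■

**COROLLARY 3.1.** Let $x_k\to0$ in the direction $u$, and let $0\notin\operatorname{aff}(\partial_uF(0)u)$. Then $F(0)=0$ and the convergence is $q$-superlinear if and only if (6) holds.

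Jokka's hypotheses imply those of the corollary, together with (6). Indeed, (3) gives $F(x_k)=O(\|s_k\|)$, so $F(0)=0$. Lemma 2.1 and nonsingularity then give $\|x_k\|=O(\|s_k\|)$, and hence $\|x_{k+1}\|=O(\|s_k\|)$. It follows that

$$s_k=(\|x_{k+1}\|-\|x_k\|)u+o(\|s_k\|),$$

so the only possible cluster points of $s_k/\|s_k\|$ are $\pm u$. By (3), $\partial_uF(0)u$ is a single vector, and this vector is nonzero. The corollary asks only that *one linear functional* be constant and nonzero on $\partial_uF(0)u$.

We next show that this requirement cannot be weakened. The construction uses the familiar logarithmic cut-off. That every compact convex set of matrices is a Clarke Jacobian was proved by Bartl and Fabian (2021).

**LEMMA 3.1.** Given a matrix $M$, a ball $B(p,r)$ and $\varepsilon\in(0,1)$, there is a smooth map $\psi$, compactly supported in the ball, such that $\psi(p)=0$, $J\psi(p)=M$, and $J\psi$ is everywhere within $\varepsilon\|M\|$ of the segment $[0,M]$.

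**Proof.** Take a smooth $\eta:\mathbf R\to[0,1]$ with $|\eta'|\le\varepsilon$, equal to $1$ near $-\infty$ and to $0$ on $[-1,\infty)$. Put $\psi(x)=\eta\big(\log(\|x-p\|/r)\big)M(x-p)$. ■

**PROPOSITION 3.2.** Let $K$ be a compact convex set of matrices containing a nonsingular one, and let $0\in\operatorname{aff}(Ku)$. There is a Lipschitz map $F$ with $F(0)=0$ and $\partial_uF(0)=K$ for which a sequence (2) with $V_k=JF(x_k)$ converges to $0$ in the direction $u$, but only linearly.

**Proof.** The determinant is a nonzero polynomial on $\operatorname{aff}K$, so the relative interior of $K$ contains a nonsingular $V$. Choose $\rho<1/3$ and $W$ as in (5). Put $x_k=\rho^ku$ and $y_k=x_k/2$. The balls of radius $\rho^k/8$ about these points are pairwise disjoint. Let $\{U_k\}\subset K$ have every element of $K$ as a cluster point.

To the map $x\mapsto Wx$ add the maps of Lemma 3.1, with $\varepsilon=1/(k+2)$. Use $M=V-W$ at $x_k$ and $M=U_k-W$ at $y_k$. The resulting $F$ is Lipschitz, is smooth away from $0$, and satisfies $\operatorname{dist}(JF(x),K)\to0$ as $x\to0$. Since $JF(y_k)=U_k$, we have $\partial_uF(0)=K$. Finally,

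$$x_k-JF(x_k)^{-1}F(x_k)=x_k-V^{-1}Wx_k=\rho x_k=x_{k+1}.\qquad ■$$

## 4. Generalized Jacobians which guarantee a superlinear Newton step

From now on $F(0)=0$. Wherever the expressions are defined, put

$$N(z)=z-JF(z)^{-1}F(z),\qquad \gamma(z)=\frac{\|F(z)-JF(z)z\|}{\|z\|}\le2\ell,$$

$$\mu(r)=\sup_{0<t\le r}\frac1{|B_t|}\int_{B_t}\gamma(z)\,dz .$$

**DEFINITION 4.1.** The map $F$ is *semismooth in the mean* if $\mu(r)\to0$ as $r\to0$. A measurable set $Z$ has *density one* if $|B_r\setminus Z|=o(|B_r|)$ as $r\to0$.

**DEFINITION 4.2.** Let $\mathcal A$ be a field. The class $\mathcal F(\mathcal A)$ consists of all maps $F$, Lipschitz near $0$, with $F(0)=0$ and $\partial_uF(0)\subset\mathcal A(u)$ for all $u\in S$. A *model* of $\mathcal A$ is a Lipschitz map $g:\mathbf R^n\to\mathbf R^n$ with $g(0)=0$ and $Jg(x)\in\mathcal A(x)$ almost everywhere. A model is *admissible* if, for almost all $x$,

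- **(R1)** $Jg(x)x=g(x)$;
- **(R2)** $Mx=0$ for every matrix $M$ of rank one such that both $Jg(x)+M$ and $Jg(x)-M$ belong to $\mathcal A(x)$.

Condition (R1) says that $g$ is positively homogeneous. The second main result is the following.

**THEOREM 4.1.** For a field $\mathcal A$ consisting of nonsingular matrices, the following are equivalent.

(a) Every model of $\mathcal A$ is admissible.

(b) Every $F\in\mathcal F(\mathcal A)$ is semismooth in the mean.

(c) For every $F\in\mathcal F(\mathcal A)$ there is a set $Z$ of density one on which $N$ is defined and $\|N(z)\|=o(\|z\|)$ as $z\to0$.

The proof rests on four lemmas. A *blow-up* of $F$ is a locally uniform limit of maps $F_j(x)=F(r_jx)/r_j$ with $r_j\downarrow0$. By the Arzelà–Ascoli theorem, every sequence $r_j\downarrow0$ has a subsequence producing a blow-up.

**LEMMA 4.1.** Let $\mathcal A$ be any field and $F\in\mathcal F(\mathcal A)$. Every blow-up of $F$ is a model of $\mathcal A$. If all blow-ups are admissible, then $F$ is semismooth in the mean.

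**Proof.** Let $F_j\to g$. Then $JF_j\to Jg$ weakly in $L^2$ on every ball. By (4), $\operatorname{dist}(JF_j(x),\mathcal A(x))\to0$ almost everywhere. Lemma 2.2 shows that $g$ is a model.

Suppose that $g$ is admissible. Put $H_j=JF_j-Jg$, regarded as a map into $\mathbf R^{n^2}$. After passing to a subsequence, $H_j\otimes H_j$ converges weakly in $L^2(B_1)$ to some $C$. Apply Lemma 2.2 to the pairs $(H_j,H_j\otimes H_j)$ and the compact convex sets

$$K(x)=\operatorname{co}\{(M,M\otimes M):Jg(x)+M\in\mathcal A(x)\}.$$

For almost every $x\in B_1$ we obtain finitely many matrices $M_i$ and weights $\alpha_i>0$, of sum one, such that

$$Jg(x)+M_i\in\mathcal A(x),\qquad\sum_i\alpha_iM_i=0,\qquad C(x)=\sum_i\alpha_iM_i\otimes M_i . \tag{7}$$

Now apply Theorem 2.2 to $h_j=F_j-g$, using a countable dense subset of the cone of quadratic forms that are nonnegative on matrices of rank one. Outside a single null set,

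$$\sum_i\alpha_iQ(M_i)\ge0\quad\text{for every } Q \text{ in this cone.} \tag{8}$$

Fix $x$ satisfying (7), (8) and (R2), and let $L=\operatorname{span}\{M_i\}$. All weights in (7) are positive, so $0$ is an interior point of $\operatorname{co}\{M_i\}$ relative to $L$. Thus every $M\in L$ satisfies $Jg(x)\pm tM\in\mathcal A(x)$ for small $t>0$. By (R2), every $M\in L$ of rank one annihilates $x$.

Let $P$ be the orthogonal projection onto $L^\perp$, and let $\varepsilon>0$. For large $c$, the form

$$Q(M)=c\|PM\|^2+\varepsilon\|M\|^2-\|Mx\|^2$$

is nonnegative on matrices of rank one. Otherwise, letting $c\to\infty$ and using compactness, we would find $M\in L$ of rank one and norm one with $\|Mx\|^2\ge\varepsilon$. Since $PM_i=0$, inequality (8) gives

$$\sum_i\alpha_i\|M_ix\|^2\le\varepsilon\sum_i\alpha_i\|M_i\|^2 .$$

As $\varepsilon$ is arbitrary, the left side is zero. By (7), it is the value at $x$ of the weak limit of the functions $y\mapsto\|H_j(y)y\|^2$. Hence $H_j(y)y\to0$ in $L^2(B_1)$. By (R1),

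$$JF_j(y)y-F_j(y)=H_j(y)y+g(y)-F_j(y)\to0\quad\text{in }L^2(B_1).$$

The bounded functions $\gamma(r_jy)$ therefore tend to $0$ in measure on $B_1$, and their integrals tend to $0$. Every sequence of radii tending to $0$ has a subsequence to which this argument applies. Thus $\mu(r)\to0$. ■

For the converse, put $\Omega=\{x:1<\|x\|<4\}$. Let $\mathcal A_\delta(u)$ be the set of matrices within distance $\delta$ of

$$\operatorname{co}\bigcup\{\mathcal A(v):v\in S,\ \|v-u\|\le\delta\},$$

and write $\mathcal A_\delta(x)=\mathcal A_\delta(x/\|x\|)$. These sets are compact and convex. Compactness of the graph and convexity of $\mathcal A(u)$ give $\bigcap_{\delta>0}\mathcal A_\delta(u)=\mathcal A(u)$.

**LEMMA 4.2.** Let $g_j:\mathbf R^n\to\mathbf R^n$ be Lipschitz, with $g_j(0)=0$ and $Jg_j(x)\in\mathcal A_{\delta_j}(x)$ almost everywhere, where $\delta_j\to0$. If

$$\liminf_{j\to\infty}\int_\Omega\|Jg_j(x)x-g_j(x)\|\,dx>0, \tag{9}$$

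then some $F\in\mathcal F(\mathcal A)$ is not semismooth in the mean.

**Proof.** The maps $g_j$ have a common Lipschitz constant. For $j\ge1$ put $r_j=\exp(-j^2)$ and $G_j(x)=r_jg_j(x/r_j)$. Define $F(0)=0$ and

$$F=\begin{cases}G_j,& r_j\le\|x\|\le4r_j,\\ \theta_jG_j+(1-\theta_j)G_{j+1},&4r_{j+1}\le\|x\|\le r_j.\end{cases}$$

Here $\theta_j$ is affine in $\log\|x\|$ and increases from $0$ to $1$ across the second shell. Since $\log(r_j/(4r_{j+1}))\ge j$, we have $\|\nabla\theta_j(x)\|\le1/(j\|x\|)$. Also $G_j(x)-G_{j+1}(x)=O(\|x\|)$, uniformly in $j$. So on the second shell $JF$ differs by $O(1/j)$ from a convex combination of $JG_j$ and $JG_{j+1}$. In particular, $F$ is Lipschitz.

Fix $u\in S$ and $\delta>0$. For small $r$, we have $JF\in\mathcal A_\delta(u)$ almost everywhere on the open set of $x\in B_r\setminus\{0\}$ whose direction is at distance less than $\delta/2$ from $u$. By Theorem 2.1, $\partial F(x)\subset\mathcal A_\delta(u)$ throughout this set. Hence $\partial_uF(0)\subset\mathcal A_\delta(u)$ for all $\delta$, so $F\in\mathcal F(\mathcal A)$. Finally, (9) shows that $\mu(4r_j)$ does not tend to $0$. ■

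**LEMMA 4.3.** If some model $g$ of $\mathcal A$ is not admissible, then there are maps $g_j$ satisfying the hypotheses of Lemma 4.2.

**Proof.** For $t>0$, the map $g(t\,\cdot)/t$ is also a model. We may therefore assume that (R1) or (R2) fails on a subset of $\{2<\|x\|<3\}$ of positive outer measure. If (R1) fails on such a set, take $g_j=g$.

Otherwise there are $c>0$ and a set $E\subset\{2<\|x\|<3\}$ with $|E|>0$ and the following properties. Each $p\in E$ is a Lebesgue point of $Jg$ and satisfies (R1). Moreover, there is a matrix $M_p$ of rank one with

$$Jg(p)\pm M_p\in\mathcal A(p),\qquad\|M_pp\|\ge c .$$

We add fine oscillations in the directions $M_p$ to a mollification of $g$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\{3/2\le\|x\|\le7/2\}$, and a nonzero $\eta\in C_c^\infty(B_1)$, both with values in $[0,1]$. Let $j\ge4$. All constants implied by $O(1/j)$ below are independent of $j$.

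Let $g^\delta$ be the standard mollification of $g$ at scale $\delta$. Then $Jg^\delta(p)\to Jg(p)$ on $E$ as $\delta\to0$. Outer measure is continuous along increasing unions, so we can choose $\delta\le1/j$ such that

$$E'=\{p\in E:\|Jg^\delta(p)-Jg(p)\|\le1/j\}$$

satisfies $|E'|\ge|E|/2$. Next choose $r\le1/j$ such that $Jg^\delta$ varies by at most $1/j$ on every ball of radius $r$ in $B_4$. Take a maximal disjoint family of balls $B(p_i,r)$ with $p_i\in E'$. The doubled balls cover $E'$, so the total volume of the family is at least $2^{-n-1}|E|$.

Write $M_{p_i}=b_i\xi_i^T$ and set

$$g_j(x)=g(x)+\chi(x)\big(g^\delta(x)-g(x)\big)+\frac1\omega\sum_i\eta\Big(\frac{x-p_i}{r}\Big)\sin(\omega\langle\xi_i,x\rangle)\,b_i ,$$

where $\omega$ is large and is chosen last. Outside $\Omega$ we have $g_j=g$.

In $\Omega$ but outside the balls, $Jg_j=(1-\chi)Jg+\chi Jg^\delta+O(1/j)$. The matrix $Jg^\delta(x)$ is an average of matrices from the sets $\mathcal A(y)$ with $\|y-x\|\le\delta$. Hence $Jg_j(x)\in\mathcal A_{O(1/j)}(x)$ almost everywhere there.

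On $B(p_i,r)$ put $\tau_i(x)=\eta((x-p_i)/r)\cos(\omega\langle\xi_i,x\rangle)\in[-1,1]$. For large $\omega$,

$$Jg_j(x)=Jg(p_i)+\tau_i(x)M_{p_i}+O(1/j),\qquad g_j(x)=g(p_i)+O(1/j).$$

Since $Jg(p_i)+\tau_i(x)M_{p_i}\in\mathcal A(p_i)$, we again have $Jg_j(x)\in\mathcal A_{O(1/j)}(x)$. By (R1) at $p_i$,

$$\|Jg_j(x)x-g_j(x)\|\ge c|\tau_i(x)|-O(1/j).$$

As $\omega\to\infty$, the integral of $|\tau_i|$ tends to $(2/\pi)r^n\int\eta$. For large $\omega$, the integral in (9) is therefore at least

$$\frac{c\,|E|\int\eta}{2^{n+1}\pi|B_1|}-O(1/j).\qquad ■$$

**LEMMA 4.4.** Let $F$ be semismooth in the mean, and suppose that

$$JF(z)\text{ is nonsingular and }\|JF(z)^{-1}\|\le\kappa\quad\text{for almost all }z\text{ near }0. \tag{10}$$

Then there is a set $Z\not\ni0$ of density one on which the bound in (10) holds and $\gamma(z)\to0$ as $z\to0$. Moreover,

$$\|x\|\le2\kappa\|F(x)\|\quad\text{for all }x\text{ near }0. \tag{11}$$

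**Proof.** Let $Z$ consist of the small $z\neq0$ at which the bound in (10) holds and $\gamma(z)\le\mu(2\|z\|)^{1/2}$. The function $\mu$ is nondecreasing. By Markov's inequality, the part of the shell $t/2<\|z\|\le t$ outside $Z$ has measure at most $\mu(t)^{1/2}|B_t|$. Summing over $t=2^{-i}r$ gives $|B_r\setminus Z|\le2\mu(r)^{1/2}|B_r|$.

For $z\in Z$ we have $\|F(z)\|\ge(\kappa^{-1}-\gamma(z))\|z\|$. Since $Z$ has density one, $\operatorname{dist}(x,Z)=o(\|x\|)$. Lipschitz continuity now gives (11). ■

**Proof (of Theorem 4.1).** Lemma 4.1 proves (a)⇒(b). Lemmas 4.2 and 4.3 prove (b)⇒(a).

Let $F\in\mathcal F(\mathcal A)$. By (4), as $z\to0$ with $z\ne0$, the matrix $JF(z)$ approaches the compact set $\bigcup_u\mathcal A(u)$ of nonsingular matrices. So (10) holds. From $JF(z)N(z)=JF(z)z-F(z)$ we get

$$\gamma(z)/\ell\le\|N(z)\|/\|z\|\le\kappa\gamma(z). \tag{12}$$

Thus (b)⇒(c) by Lemma 4.4. Finally, (c)⇒(b) because $\gamma$ is bounded. ■

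## 5. Local convergence of Newton's method

We first give two criteria that can be checked directly on the directional generalized Jacobians.

**COROLLARY 5.1.** Let $F(0)=0$. Either of the following conditions implies that $F$ is semismooth in the mean.

(i) $F$ is directionally differentiable at $0$, and for almost every $u\in S$ we have $Vu=Wu$ whenever $V,W\in\partial_uF(0)$ and $\operatorname{rank}(V-W)=1$.

(ii) There is a subspace $L$ without matrices of rank one such that, for almost every $u\in S$, either $\partial_uF(0)u$ is a single vector or $\partial_uF(0)-\partial_uF(0)\subset L$.

**Proof.** We apply Lemma 4.1 with $\mathcal A(u)=\partial_uF(0)$. In both cases every model satisfies (R2). In case (i), the only blow-up is the directional derivative, which is positively homogeneous.

In case (ii), let $g$ be a model and $t>0$, and put $h(x)=g(x)-g(tx)/t$. Then $Jh(x)\in\mathcal A(x)-\mathcal A(x)$ almost everywhere. Let $\Gamma$ be the cone on which $\mathcal A(x)x$ is a single vector. It is a Borel set, since the diameter of $\mathcal A(x)x$ is upper semicontinuous.

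We have $Jh(x)x=0$ almost everywhere on $\Gamma$, and $h(0)=0$. Integration along rays gives $h=0$ almost everywhere on $\Gamma$. The Jacobian of a Lipschitz map vanishes almost everywhere on its zero set. Hence $Jh\in L$ almost everywhere, both on $\Gamma$ and outside it.

By Lemma 2.3, $h(x)=Mx$ for some matrix $M$. Telescoping gives $g(x)-g(t^kx)/t^k=kMx$. The left side is bounded in $k$, so $M=0$. Thus $g$ is positively homogeneous. ■

Every semismooth map satisfies both conditions.

The iterates of the unmodified Newton method need not lie in the set $Z$. We therefore perturb them at random, an idea familiar from gradient sampling (Burke, Lewis and Overton, 2005). If $F(x_k)=0$, put $x_{k+1}=x_k$. Otherwise draw $z_k$ uniformly from $B(x_k,\|F(x_k)\|)$ and put

$$x_{k+1}=\begin{cases}N(z_k),&\text{if }\|F(N(z_k))\|<\|F(x_k)\|,\\ x_k,&\text{otherwise.}\end{cases} \tag{13}$$

Each step uses one Jacobian and two new function values.

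**THEOREM 5.1.** Let $F(0)=0$, let $F$ be semismooth in the mean, and let (10) hold. Let $Z$ be the set of Lemma 4.4.

(a) A sequence (2) that lies in $Z$ and converges to $0$ does so $q$-superlinearly if and only if $(V_k-JF(x_k))s_k=o(\|s_k\|)$.

(b) There are $r,C>0$ such that, for every $x_0\in B_r$, method (13) is almost surely well defined. The ratios $\rho_k=\|x_{k+1}\|/\|x_k\|$, with $0/0=0$, satisfy

$$\mathbf E(\rho_k\mid x_0,\dots,x_k)\le C\mu(C\|x_k\|), \tag{14}$$

where $\mu(0)=0$. Almost surely, $\frac1k\sum_{j<k}\rho_j\to0$ and $x_k\to0$ $r$-superlinearly.

**Proof.** (a) Since $x_k\in Z$,

$$(V_k-JF(x_k))s_k=-F(x_k)-JF(x_k)s_k=-JF(x_k)x_{k+1}+o(\|x_k\|).$$

If the convergence is $q$-superlinear, the right side is $o(\|x_k\|)$ and $\|s_k\|/\|x_k\|\to1$. Conversely, if the left side is $o(\|s_k\|)$, the bound in (10) gives $\|x_{k+1}\|=o(\|x_k\|+\|x_{k+1}\|)$. This implies $\|x_{k+1}\|=o(\|x_k\|)$.

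(b) We have $\|z_k\|\le(1+\ell)\|x_k\|$ and, by (12), $\|N(z_k)\|\le2\kappa\ell\|z_k\|$ almost surely. The residuals do not increase. For small $r$, induction using (11) shows that $\|x_k\|\le2\kappa\ell\|x_0\|$, and that all points involved stay in the neighbourhood where our estimates hold. Likewise $\rho_k\le2\kappa\ell$.

For $x_k\ne0$, (11)–(13) give

$$\|x_{k+1}\|\le2\kappa\|F(N(z_k))\|\le2\kappa^2\ell(1+\ell)\,\gamma(z_k)\|x_k\|.$$

By (11), the sampling ball occupies at least the fraction $(2\kappa(1+\ell))^{-n}$ of $B_{(1+\ell)\|x_k\|}$. Averaging over $z_k$ proves (14).

Decrease $r$ so that the right side of (14) is at most $1/2$. Then $\mathbf E\|x_k\|\le2^{-k}\|x_0\|$, and hence $x_k\to0$ almost surely. The conditional expectations in (14) therefore tend to $0$. The strong law for bounded martingale differences gives $\frac1k\sum_{j<k}\rho_j\to0$. By the arithmetic–geometric mean inequality,

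$$\|x_k\|^{1/k}\le\|x_0\|^{1/k}\cdot\frac1k\sum_{j<k}\rho_j\to0.\qquad ■$$

We do not assert that $\rho_k\to0$ along almost every run. When the Clarke Jacobian itself has no differences of rank one, however, a deterministic method is $q$-superlinear. Let $D(x)$ be the Steffensen matrix, whose columns are

$$\frac{F(x+\|F(x)\|e_i)-F(x)}{\|F(x)\|},\qquad i=1,\dots,n,$$

where $e_1,\dots,e_n$ is the standard basis.

**THEOREM 5.2.** Let $K$ be a nonempty compact convex set of nonsingular matrices. The constant field $\mathcal A(u)=K$ has the properties in Theorem 4.1 if and only if no two elements of $K$ differ by a matrix of rank one.

In that case, let $F(0)=0$ and $\partial F(0)\subset K$. For every $x_0$ near $0$, iteration (2) with $V_k=D(x_k)$ is well defined, and it either stops at $0$ or converges to $0$ $q$-superlinearly.

**Proof.** If $V,W\in K$ and $V-W$ has rank one, then the model $g(x)=\frac12(V+W)x$ violates (R2) outside a hyperplane.

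Suppose there is no such pair. The set $K-K$ is convex and symmetric, so its span consists of multiples of its elements and contains no matrix of rank one. By Lemma 2.3, every model has the form $x\mapsto Ax$ with $A\in K$. Such a model is admissible.

Now let $z_j\to0$ with $r_j=\|z_j\|>0$. By Lemma 4.1, after passing to a subsequence, $z_j/r_j\to u$ and $F(r_jx)/r_j\to Ax$ locally uniformly, with $A\in K$. In particular, $F(z_j)/r_j\to Au\ne0$. The rescaled difference step thus has a positive limit, and so $D(z_j)\to A$. Consequently

$$\big(z_j-D(z_j)^{-1}F(z_j)\big)/r_j\to u-A^{-1}Au=0 .$$

The original sequence was arbitrary. Hence $D(z)$ is defined and nonsingular for all small $z\neq0$, and $z-D(z)^{-1}F(z)=o(\|z\|)$. The assertion follows by induction. ■

The following example shows that these results go beyond the semismooth theory.

**Example.** Let $n\ge2$, $K=\{tI:2\le t\le4\}$, and

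$$F_0(x)=\big(3+\sin\log\log(1/\|x\|)\big)x,\qquad F_0(0)=0,$$

near the origin. Put $r_j=\exp(-\exp(\pi/2+2\pi j))$ and $p_j=r_je_1$. Then $F_0(\pm p_j)=\pm4p_j$ and $JF_0(\pm p_j)=4I$. On the balls $B(\pm p_j,r_j/2)$ we have $JF_0=4I+o(1)$. On each of these balls add the map of Lemma 3.1, with $M=-2I$ and $\varepsilon=1/(j+2)$. Call the result $F_1$.

Then $\operatorname{dist}(JF_1(x),K)\to0$ as $x\to0$, so $\partial F_1(0)\subset K$. The map $F_1$ equals $2x$ on one sequence of spheres shrinking to $0$, and $3x$ on another. It therefore has no directional derivative at $0$ in any direction.

Moreover, $F_1$ is smooth near $\pm p_j$, with $F_1(\pm p_j)=\pm4p_j$ and $JF_1(\pm p_j)=2I$. The method of Qi and Sun thus cycles between $p_j$ and $-p_j$, for arbitrarily small $p_j$. But differences of elements of $K$ have rank $0$ or $n$. By Theorem 5.2, the finite-difference method converges $q$-superlinearly from every starting point near $0$, unless it stops at $0$.

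Kinks may be added as well. Put

$$F_2(x)=F_1(x)+\max\{0,|\langle x,e_2\rangle|-|\langle x,e_1\rangle|\}\,e_1 .$$

The new term vanishes near $\pm p_j$, so the cycles remain. Its Lipschitz constant is $\sqrt2<2$, so (10) holds. For every $u$ outside finitely many hyperplanes, $\partial_uF_2(0)$ lies in a translate of $K$. Corollary 5.1(ii) applies with $L=\mathbf RI$, and Theorem 5.1 gives almost sure local $r$-superlinear convergence of (13).

## References

BARTL D., FABIAN M. (2021) Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping. *Proc. Amer. Math. Soc.*, 149, 4771–4779.

BURKE J.V., LEWIS A.S., OVERTON M.L. (2005) A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 15, 751–779.

CHANEY R.W. (1982) Second-order sufficiency conditions for nondifferentiable programming problems. *SIAM J. Control Optim.*, 20, 20–33.

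CIBULKA R., DONTCHEV A.L., GEOFFROY M.H. (2015) Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations. *SIAM J. Control Optim.*, 53, 1003–1019.

CLARKE F.H. (1983) *Optimization and Nonsmooth Analysis*. Wiley, New York.

DENNIS J.E., MORÉ J.J. (1974) A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28, 549–560.

DONTCHEV A.L. (2012) Generalizations of the Dennis–Moré theorem. *SIAM J. Optim.*, 22, 821–830.

FABIAN M., PREISS D. (1987) On the Clarke's generalized Jacobian. *Rend. Circ. Mat. Palermo (2)*, Suppl. 14, 305–307.

GFRERER H., OUTRATA J.V. (2021) On a semismooth\* Newton method for solving generalized equations. *SIAM J. Optim.*, 31, 489–517.

IP C.-M., KYPARISIS J. (1992) Local convergence of quasi-Newton methods for B-differentiable equations. *Math. Programming*, 56, 71–89.

JOKKA T.Y. *On the q-superlinear convergence of Newton's method for solving nonsmooth equations*. Institute of Mathematics, University of Łódź.

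KLATTE D., KUMMER B. (2002) *Nonsmooth Equations in Optimization*. Kluwer, Dordrecht.

KUMMER B. (1988) Newton's method for non-differentiable functions. In: Guddat J. et al., eds., *Advances in Mathematical Optimization*. Akademie-Verlag, Berlin, 114–125.

MÜLLER S. (1999) Variational models for microstructure and phase transitions. In: *Lecture Notes in Mathematics*, 1713. Springer, Berlin, 85–210.

PANG J.S., QI L. (1993) Nonsmooth equations: motivation and algorithms. *SIAM J. Optim.*, 3, 443–465.

POTRA F.A., QI L., SUN D. (1998) Secant methods for semismooth equations. *Numer. Math.*, 80, 305–324.

QI L. (1997) On superlinear convergence of quasi-Newton methods for nonsmooth equations. *Oper. Res. Lett.*, 20, 223–228.

QI L., SUN J. (1993) A nonsmooth version of Newton's method. *Math. Programming*, 58, 353–367.

TARTAR L. (1979) Compensated compactness and applications to partial differential equations. In: *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*. Pitman, Boston, 136–212.

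WARGA J. (1981) Fat homeomorphisms and unbounded derivate containers. *J. Math. Anal. Appl.*, 81, 545–560.
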